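# Stability of Linear Set-Membership Filters With Respect to Initial Conditions Is Undecidable Under Polytopic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimation gap of a Set-Membership Filter (SMF) is the Hausdorff distance between the estimates obtained from a guessed initial set and from the true one. Cong, Wang and Zhou showed that detectability keeps this gap bounded, and that marginal stability of the unobservable modes is necessary. We prove that no algorithm settles the cases in between. We consider rational linear time-invariant systems with process noise in the unit $\ell_1$ ball and measurement noise in the unit cube, in the worst case over measurement sequences. For a fixed pair $(A,C)$ with 21 states, whose unobservable part is one integrator, boundedness of the gap is an undecidable property of the noise matrix $B$. For a fixed pair with 20 states, $A^2=0$ and $C=I$, it is undecidable whether the gap tends to zero, and whether sliding windows approximate the full filter. In larger fixed dimensions, uniform boundedness and exponential decay of the gap are both $\Sigma^0_2$-complete. The proofs use a convex noise set through which the measurements spell words, and each word sets the angle of a thin wedge.

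## 1 Introduction

A Set-Membership Filter (SMF) computes all states that agree with a model, with given noise bounds, and with the measurements received so far [1, 2]. For linear systems with polytopic data, this set can be updated exactly [3]. The recursion starts from a guess at the set of initial states, so one would like to know what a wrong guess costs in the long run.

Cong, Wang and Zhou [4] measure this cost by the *estimation gap* and ask when it stays bounded. For a guess that contains the true initial set, they show that detectability is sufficient, and that marginal stability of the unobservable subsystem is necessary. Their main tool, the Observation-Information Tower (OIT), also leads to a fast sliding-window filter. Later work on related estimators [5, 6] concerns boundedness of the estimate itself. Two natural improvements of [4] remain.

- **The marginal case.** One would like an exact criterion when there are unobservable modes on the unit circle. Theorem 2 of [4] states a sufficient condition that covers some such systems, but Section 7 shows that it can fail for them.
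- **Forgetting.** In the simulations of the exact filter in [4], the gap tends to zero. One would like to know when this is guaranteed, and when a long window loses almost nothing.

Undecidability is known for several neighbouring problems. These include boundedness of switched linear systems [7, 8], stability of saturated linear systems [9], and estimation over a noisy communication channel [10]. For linear time-invariant systems, Fijalkow et al. [11] proved reachability undecidable when the input set is a finite union of affine subspaces. For convex polytopes they proved it at least as hard as the Positivity Problem. We know of no earlier undecidability result for the stability of SMFs.

An SMF has fixed linear dynamics and, here, convex noise sets. A reduction must therefore control a continuum of measurement sequences, most of which encode nothing. Simulating a switched linear system would also be too weak for our result on rates, because the decay rate of such a system can be computed to any accuracy [12].

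We construct a family of *wedge systems* whose gap can be bounded from both sides by a gain attached to words. For rational systems with $\|w_k\|_1\le1$ and $\|v_k\|_\infty\le 1$, in the worst case over measurements, it gives the following results.

- For a fixed, fully measured, nilpotent system with 20 states, forgetting and approximation by sliding windows are undecidable properties of $B$. The forgetting rate cannot be approximated within any fixed additive error below $1/2$.
- After one unobservable integrator is added, no algorithm separates a uniformly bounded gap from a linearly growing one. Problem 1 of [4] therefore has no algorithmically checkable exact answer for given polytopic noise sets.
- In larger fixed dimensions, uniform stability and exponential forgetting are $\Sigma_2^0$-complete. No algorithm bounds the gap even when uniform stability is promised.

Several ingredients are classical: the passage to stochastic matrices [13], the restart letter [7], the big-$M$ encoding of modes [14], and the lattice property of monotone inequalities [15]. The completeness result parallels the one for isolated cut-points of probabilistic automata [16]. The wedge mechanism and the comparison argument for arbitrary measurements are the new parts.

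Section 2 states the problems, and Section 3 constructs the wedge system. Sections 4–6 answer the problems, Section 7 gives a small example, and Section 8 concludes. The longer proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the maximum norm. Diameters $d(\cdot)$ and Hausdorff distances $d_{\mathrm H}$ refer to it, and the Euclidean norm would change only constants. For $\mathcal S\subseteq\mathbb R^n$, let $\mathcal S^\varepsilon=\mathcal S\oplus[-\varepsilon,\varepsilon]^n$. Inequalities, maxima $\vee$ and minima $\wedge$ are coordinatewise. The all-ones vector is $\mathbf 1$, and $\operatorname{av}$ is the mean of the coordinates. A word $\omega=a_1\cdots a_T$ has length $|\omega|=T$. For matrices indexed by letters, $M_\omega=M_{a_T}\cdots M_{a_1}$, and the empty word gives $I$.

## 2 System Model and Problem Description

### 2.1 Linear SMF With Norm-Bounded Noises

Let $A,B,C$ be rational matrices, and consider

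$$x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+v_k,\qquad \|w_k\|_1\le 1,\quad \|v_k\|_\infty\le1. \tag{1}$$

The noises and the initial state are unrelated. Both noise sets are constrained zonotopes, so (1) belongs to the class for which the algorithms of [4] are designed.

A trajectory $x_{i:k}$ is *consistent* with $y_{i:k}$ if it satisfies (1) for some noises. The filtering map of [4] can be written as

$$F_{k,i}(\mathcal S)=\{x_k:\ x_{i:k}\text{ is consistent with }y_{i:k},\ x_i\in\mathcal S\}.$$

Let the true initial set $\mathcal X_0$ be nonempty and compact, and let $\hat{\mathcal X}_0$ be the guess. The *true set* at time $k$ is $F_{k,0}(\mathcal X_0)$, and the *estimation gap* is

$$d_k^{\mathrm g}=d_{\mathrm H}\big(F_{k,0}(\hat{\mathcal X}_0),F_{k,0}(\mathcal X_0)\big).$$

The *window estimate* of length $\delta$ is $F_{k,k-\delta}(\mathbb R^n)$. It is the output of [4, Algorithm 3] for an observable pair when each window is restarted from $\mathbb R^n$. It is contained in the OIT of the same length.

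### 2.2 Problem Description: Deciding Stability and Forgetting

**Definition 1 (Stability and Forgetting).** Given $\mathcal X_0$, the SMF is *stable* if $\sup_kd^{\mathrm g}_k<\infty$ for every bounded $\hat{\mathcal X}_0\supseteq\mathcal X_0$ and every measurement sequence generated from $\mathcal X_0$. It is *forgetful* if $d_k^{\mathrm g}\to0$ in all these cases.

The inclusion $\hat{\mathcal X}_0\supseteq\mathcal X_0$ keeps the estimates nonempty. The weaker condition (i) of [4, Theorem 2] could replace it, since our upper bounds need only nonempty estimates.

**Definition 2 (Worst-Case Gap).** Let

$$E(k)=\sup d_{\mathrm H}\big(F_{k,0}(\{x\}),F_{k,0}(\{\hat x\})\big),$$

where the supremum is over all $y_{0:k}$ and all $x,\hat x$ with $\|x-\hat x\|\le2$ for which both sets are nonempty. The SMF is *uniformly stable* if $\sup_kE(k)<\infty$. Its *forgetting rate* is $\limsup_k E(k)^{1/k}$. It is *exponentially forgetful* if this rate is below one.

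The initial states consistent with $y_{0:k}$ form a convex set. Subdividing a segment between two of them gives, for nonempty estimates,

$$d^{\mathrm g}_k\le\big\lceil d(\mathcal X_0\cup\hat{\mathcal X}_0)/2\big\rceil E(k). \tag{2}$$

Hence the properties in Definition 2 imply the corresponding ones in Definition 1. If $C=I$, any two consistent states at the same time are within distance 2. For nonempty estimates we then have

$$d^{\mathrm g}_k\le E(k),\qquad d_{\mathrm H}\big(F_{k,k-\delta}(\mathbb R^n),F_{k,0}(\mathbb R^n)\big)\le E(\delta). \tag{3}$$

We call the SMF *window-approximable* if the second distance in (3) tends to zero as $\delta\to\infty$, uniformly over $k\geq\delta$ and over the measurement sequences that (1) can generate.

**Problem 1 (Forgetting).** For observable systems, can one decide whether the SMF is forgetful, or whether it is window-approximable?

**Problem 2 (Stability).** Can one decide stability when the unobservable subsystem is marginally stable?

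**Problem 3 (Certificates and Bounds).** Can stability or instability always be certified? Can the gap of a uniformly stable SMF be bounded effectively?

## 3 The Wedge System

Let $0<\phi<1$, and consider two inequalities in scalar unknowns $q$ and $\xi$:

$$q+\xi\le s,\qquad \phi q+\xi\ge0 .$$

They describe a wedge whose tip is at $q=s/(1-\phi)$. An error in $s$ therefore moves the tip by $1/(1-\phi)$ times that error.

We will impose the first inequality at one time and the second at a later time. The measurements in between spell a word, which determines $\phi$. A damped copy of $q$ then serves as $s$ for the next wedge.

The input of the construction is a number $\rho\in\{1/2,1/3,\dots\}$ and a *positive series of dimension $r$*. This is a function

$$h(\omega)=\alpha^{\mathrm T}G_\omega\beta>0$$

on the words over a finite nonempty alphabet $\mathcal A$, where $\alpha,\beta\in\mathbb Q^r$ and $G_a\in\mathbb Q^{r\times r}$.

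**Positive matrices.** Let $U=[I_r\ \ {-\mathbf 1}]^{\mathrm T}$ and $U^+=(U^{\mathrm T}U)^{-1}U^{\mathrm T}$. Define

$$P_a=\tfrac1{r+1}\mathbf 1\mathbf 1^{\mathrm T}+\theta UG_aU^+,\qquad g=\mathbf 1+\theta U\beta,\qquad c^{\mathrm T}=\tfrac1{r+1}\mathbf 1^{\mathrm T}-\theta\alpha^{\mathrm T}U^+ .$$

Choose $\theta\in\{1/2,1/3,\dots\}$ so small that $P_a,g,c$ have positive entries and $g\le2\cdot\mathbf 1$. This choice needs only $r$ and an upper bound on the absolute values of the entries of $\alpha,\beta,G_a$.

We have $U^+U=I$, $U^+\mathbf 1=0$ and $\mathbf 1^{\mathrm T}U=0$. Hence $P_a\mathbf 1=\mathbf 1$, $c^{\mathrm T}\mathbf 1=1$ and $P_\omega g=\mathbf 1+\theta^{|\omega|+1}UG_\omega\beta$. It follows that

$$\operatorname{av}(P_\omega g)=1,\qquad \phi(\omega):=c^{\mathrm T}P_\omega g=1-\theta^{|\omega|+2}h(\omega)\in(0,1). \tag{4}$$

Put $\mu=\rho\theta$ and $\kappa=\rho\theta^2$. The *gain* of a word is

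$$\gamma(\omega):=\frac{\kappa\mu^{|\omega|}}{1-\phi(\omega)}=\frac{\rho^{|\omega|+1}}{h(\omega)}. \tag{5}$$

**Modes.** Write $z=(\zeta,\xi)$ and $p=(p^\zeta,p^\xi)$ for vectors in $\mathbb R^{r+1}\times\mathbb R$, and let $s(p)=\kappa\operatorname{av}(p^\zeta)$. The *modes* are the letters $a\in\mathcal A$ and a reset symbol $\#$. Their residuals are

$$R_a(p,z)=\begin{bmatrix}\zeta-\mu P_ap^\zeta\\ \xi-\mu p^\xi\end{bmatrix},\qquad R_\#(p,z)=\begin{bmatrix}\zeta+g\xi-g\,s(p)\\ -c^{\mathrm T}p^\zeta-p^\xi\end{bmatrix}. \tag{6}$$

Every residual is nondecreasing in $z$ and nonincreasing in $p$. Its norm is at most 4 when $\|p\|,\|z\|\le1$.

**Noise sets.** Assign to the modes distinct rational Euclidean unit vectors $u_a\in\mathbb R^2$ with positive coordinates. For an integer $\Lambda>4$, let $\Pi=\operatorname{conv}\{\pm\Lambda u_a\}$. For a sign $\chi=\pm1$ and a mode $a$, the *cap* $(\chi,a)$ is

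$$\{\lambda\in\Pi:\chi u_a^{\mathrm T}\lambda>\Lambda-4\}.$$

Since $\|\lambda\|_2\le\Lambda$ on $\Pi$, this cap lies within Euclidean distance $\sqrt{8\Lambda}$ of $\chi\Lambda u_a$. The distances between these centres grow linearly in $\Lambda$. We can therefore compute a $\Lambda$ for which every square of side 2 meets at most one cap. Define

$$\mathcal K=\big\{(p,z,\lambda):\ \|p\|,\|z\|\le1,\ \lambda\in\Pi,\ \|R_a(p,z)+(u_a^{\mathrm T}\lambda)\mathbf 1\|\le\Lambda\text{ for all modes }a\big\},$$

$$\bar{\mathcal K}=\big\{(p,z,\lambda,\pi):\ (p,z,\lambda)\in\mathcal K,\ |\pi|\le1,\ |\pi-s(p)+u_\#^{\mathrm T}\lambda|\le\Lambda\big\}.$$

Both are centrally symmetric rational polytopes with the origin in their interior. Let $B$ and $\bar B$ have their respective vertices as columns. These matrices have full row rank and map the unit $\ell_1$ ball onto $\mathcal K$ and $\bar{\mathcal K}$.

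**Definition 3 (Wedge System).** The *wedge system* is (1) with state $x=(e,z,\lambda)\in\mathbb R^{r+2}\times\mathbb R^{r+2}\times\mathbb R^2$, noise matrix $B$, and

$$A(e,z,\lambda)=(-z,0,0),\qquad C=I.$$

The *integrating wedge system* has one more state $\sigma$, noise matrix $\bar B$, and

$$\bar A=\operatorname{diag}(A,1),\qquad \bar C=[I\ \ 0].$$

The wedge system has $n=2r+6$ states, and $A^2=0$. The pairs $(A,C)$ and $(\bar A,\bar C)$ depend only on $r$. Along a trajectory, put $p_i=e_i+z_{i-1}$ and $\pi_i=\sigma_i-\sigma_{i-1}$. The state equations say that $(p_i,z_i,\lambda_i)\in\mathcal K$ and $(p_i,z_i,\lambda_i,\pi_i)\in\bar{\mathcal K}$, respectively.

**Lemma 1 (Mode Selection).** *Each measurement $y_i$, $i\ge1$, determines a sign $\chi_i$ and a mode $a_i$ with the following property. Provided $e_0,\lambda_0$ are within distance 1 of their measurements, a trajectory of the wedge system is consistent if and only if, for all $i\ge1$:*

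*(a) every coordinate of $z_0$, $z_i$, $p_i$ and $p_i-z_{i-1}$ lies in an interval determined by the measurements;*

*(b) $\lambda_i$ lies in $\Pi$ and in the square of side 2 centred at its measurement;*

*(c) $\chi_iR_{a_i}(p_i,z_i)\le(\Lambda-\chi_iu_{a_i}^{\mathrm T}\lambda_i)\mathbf 1$.*

*For the integrating system there is one further condition:*

*(d) $|\pi_i|\le1$, and $\chi_i(\pi_i-s(p_i))\le\Lambda-\chi_iu_\#^{\mathrm T}\lambda_i$ if $a_i=\#$.*

*Proof.* Let $(\chi_i,a_i)$ be the cap met by the square in (b), or any label if no cap is met. For every other label $(\chi,a)$ we have $\Lambda-\chi u_a^{\mathrm T}\lambda_i\ge4$. The inequalities with that label then follow from $\|p_i\|,\|z_i\|,|\pi_i|\le1$. The remaining constraints are (a)–(d). ∎

The next two propositions bound the gap from both sides in terms of the gain.

**Proposition 1 (Upper Bound).** *Suppose that $\gamma(\omega)\le\rho_*^{|\omega|+1}$ for some $\rho_*\in[\rho,1)$ and all words $\omega$. Then the wedge system satisfies $E(k)\le H\rho_*^k$ for some constant $H$. The integrating wedge system satisfies $E(k)\le4+2\rho_*/(1-\rho_*)$.*

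*Proof.* See Appendix A. ∎

**Proposition 2 (Lower Bound).** *Let $\omega_1,\omega_2,\dots$ be words, and set $t_1=1$ and $t_{j+1}=t_j+|\omega_j|+1$. For $0<\varepsilon\le1$, define $\hat s_1=\kappa\varepsilon/2$ and*

$$\hat s_{j+1}=\begin{cases}\min\{\kappa\mu^{|\omega_j|}/2,\ \gamma(\omega_j)\hat s_j\},&\omega_j\text{ nonempty},\\ \kappa\hat s_j,&\omega_j\text{ empty}.\end{cases} \tag{7}$$

*In either system, every nonempty compact $\mathcal X_0$ generates a measurement sequence, independent of $\varepsilon$, for which the following holds whenever $\hat{\mathcal X}_0\supseteq\mathcal X_0^\varepsilon$.*

*(i) In the wedge system, $d^{\mathrm g}_{t_j-1}\ge\hat s_j/\kappa$ for all $j\ge2$.*

*(ii) In the wedge system, the true set is a single point at every time $k=t_j$ with $j\ge2$ and $\omega_j$ empty. After a change of $y_0$ alone, $F_{k,0}(\mathbb R^n)$ is a single point at these times, while every window estimate with $\delta<k$ has diameter at least $\hat s_{j+1}/\kappa$.*

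*(iii) In the integrating wedge system, $d_k^{\mathrm g}\ge\sum_{j:\,t_j\le k}\hat s_j-d(\mathcal X_0)$.*

*Proof.* See Appendix B. ∎

## 4 Undecidability of Forgetting for Observable Systems

This section answers Problem 1. A finite family $(M_a)_{a\in\mathcal A}$ of square matrices is *mortal* if $M_\omega=0$ for some word $\omega$. Paterson [17] proved that mortality is undecidable for $3\times3$ integer matrices. The mortal families are recursively enumerable (r.e.), so the immortal ones are not.

**Theorem 1 (Fast Forgetting or Permanent Error).** *Let $(A,C)$ be the pair of Definition 3 with $n=20$. From a finite family of $3\times3$ integer matrices and $\rho\in\{1/2,1/3,\dots\}$, one can compute a rational $B$ of full row rank for which system (1) behaves as follows.*

*(i) If the family is immortal, then $E(k)\le H\rho^k$ for some $H$.*

*(ii) If it is mortal, there are $c_0>0$ and an integer $L\ge1$ with the following properties.*

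- *Every nonempty compact $\mathcal X_0$ generates a measurement sequence for which, at all times $k\in\{L,2L,\dots\}$, the true set is a single point and*
$$d_k^{\mathrm g}\ge\min\{c_0,\ \varepsilon\rho^{-k}/2\}\qquad\text{whenever }\hat{\mathcal X}_0\supseteq\mathcal X_0^\varepsilon,\ 0<\varepsilon\le1.$$
- *For some measurement sequence, $F_{k,0}(\mathbb R^n)$ is a single point at all these times, while every window estimate with $\delta<k$ has diameter at least $c_0$.*

*Proof.* See Appendix C. ∎

**Corollary 1 (Undecidability of Forgetting).** *For this pair $(A,C)$ and any fixed nonempty compact $\mathcal X_0$, the set of rational $B$ for which the SMF of (1) is forgetful is not r.e. The same holds for exponential forgetting and for window-approximability. No algorithm approximates the forgetting rate within a fixed additive error smaller than $1/2$.*

*Proof.* By (3), all three properties hold in case (i). All three fail in case (ii). The rate is at most $\rho$ in case (i) and equals 1 in case (ii), and $\rho$ can be arbitrarily small. ∎

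**Remark 1.** Any countable hierarchy of checkable sufficient conditions, such as matrix inequalities of increasing size, accepts an r.e. set. By Corollary 1 it misses some exponentially forgetful SMFs. By contrast, exponential stability of a switched linear system always has a finite certificate [12].

**Remark 2 (Size of the Error).** The constant $c_0$ depends on the length of a zero product and may be very small. This cannot be avoided. The inequality $E(k)\le t$ is decidable for rational $t$ (Appendix D), and (3) gives $E(k)\ge c_0$ for all $k$ in case (ii). A positive lower bound on $c_0$, computable from every input family, would thus make immortality r.e.

## 5 Undecidability of Stability

The answer to Problem 2 is negative for the simplest marginally stable unobservable subsystem.

**Theorem 2 (Bounded or Linearly Growing Gap).** *Let $(\bar A,\bar C)$ be the pair of Definition 3 with 21 states, whose unobservable subsystem is one integrator. From a finite family of $3\times3$ integer matrices, one can compute a rational $\bar B$ of full row rank for which system (1) behaves as follows.*

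*(i) If the family is immortal, then $E(k)\le6$ for all $k$.*

*(ii) If it is mortal, every nonempty compact $\mathcal X_0$ generates a measurement sequence for which $\liminf_k d_k^{\mathrm g}/k>0$ whenever $\hat{\mathcal X}_0\supseteq\mathcal X_0^\varepsilon$ for some $\varepsilon>0$.*

*Consequently, for any fixed nonempty compact $\mathcal X_0$, the set of rational $\bar B$ for which the SMF is stable is not r.e.*

*Proof.* See Appendix C. ∎

**Remark 3 (Dimension).** For $\nu\times\nu$ matrices, the same proofs give $n=\nu^2+\nu+8$. A recent preprint [18] announces that mortality is undecidable for $\nu=2$. Granting that result, the dimensions 20 and 21 drop to 14 and 15.

## 6 The Exact Degree of Undecidability

Theorem 2 leaves open whether instability can always be certified. The next theorem rules this out and answers Problem 3. Recall that $\Sigma_2^0$ consists of the properties of the form "there is $i$ such that, for all $j$, a decidable condition holds". A $\Sigma_2^0$-hard set is not r.e., and neither is its complement.

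**Theorem 3 ($\Sigma^0_2$-Completeness).** *There is a fixed $r$ for which the pairs of Definition 3 have the following properties. In each case the input is the rational noise matrix in (1).*

*(i) For $(A,C)$, exponential forgetting is $\Sigma_2^0$-complete.*

*(ii) For $(\bar A,\bar C)$, uniform stability is $\Sigma_2^0$-complete. Stability is $\Sigma_2^0$-hard for every fixed nonempty compact $\mathcal X_0$.*

*(iii) For $(\bar A,\bar C)$, no algorithm halts on every uniformly stable input and returns an upper bound on $\sup_kE(k)$.*

*Proof.* See Appendix D. ∎

## 7 An Illustrative Example

In the observability decomposition of [4], the integrating wedge system has $\tilde A_{\bar o}=1$ and $\tilde A_{21}=0$. It therefore meets condition (ii) of [4, Theorem 2], which would make it stable for every $\bar B$. The following example shows directly that this condition is not sufficient.

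Let $|w_k|,|v_k|\le1$ and

$$A=\begin{bmatrix}0&0&0\\1&0&0\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&-1&0\end{bmatrix}.$$

The first two states are observable, and again $\tilde A_{\bar o}=1$ and $\tilde A_{21}=0$. Take $\mathcal X_0=\{0\}$ and $\hat{\mathcal X}_0=[-1,1]^3$. The noises $w_k=0$ and $v_k=-1$ generate $y_k=-1$.

Consistency forces $w_0\le x_0^{(1)}$ and $w_k\le w_{k-1}$. Every consistent trajectory from the origin therefore has $x_k^{(3)}\le0$. From $(1,1,0)$, the noise $w_k=1$ is consistent and gives $x_k^{(3)}=k$. Hence $d_k^{\mathrm g}\ge k$.

The proof in [4, Appendix C] compares two trajectories driven by the same process noise. In this example, the noise used from the wrong initial state is incompatible with the measurements when it is applied to the true one. The detectability result [4, Corollary 1] is unaffected.

## 8 Conclusion

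For rational systems with $\ell_1$-bounded process noise and $\ell_\infty$-bounded measurement noise, worst-case stability of the classical SMF has no decidable characterization. One unobservable integrator is enough to cause this. Forgetting and approximation by sliding windows are undecidable even when the whole state is measured. Further checkable criteria must therefore be incomplete or must restrict the setting.

Our lower bounds use noise on the boundary of the noise sets, so they do not address typical behaviour under random noise. We have not settled decidability when both noise sets are cubes, or when both are Euclidean balls.

## Appendix A: Proof of Proposition 1

Let $k\ge1$, and let $x_{0:k}$ and $\hat x_{0:k}$ be consistent with the same measurements. We construct a consistent trajectory that starts at $x_0$ and ends near $\hat x_k$. Since the two given trajectories can be interchanged, this bounds $E(k)$.

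**Step 1: Chains and blocks.** Use the signs and modes of Lemma 1. For $i\ge1$, let $\lambda_i^*$ be whichever of $\lambda_i,\hat\lambda_i$ makes

$$b_i=\Lambda-\chi_iu_{a_i}^{\mathrm T}\lambda_i^*$$

larger. Note that $b_i\ge0$. Call a chain $z_0,p_1,z_1,\dots,p_k,z_k$ *feasible* if it satisfies (a) and

$$\chi_iR_{a_i}(p_i,z_i)\le b_i\mathbf 1\qquad(1\le i\le k). \tag{8}$$

Both given chains are feasible. Conversely, any feasible chain that starts at the given $z_0$ defines, with the $\lambda_i^*$, a consistent trajectory of the wedge system from $x_0$.

Negating all states and measurements reverses the signs, so we may assume $\chi_1=1$. Let $m\le k$ be the largest index with $\chi_1=\dots=\chi_m=1$. Let $t_1<\dots<t_N$ be the times $i\le m$ with $a_i=\#$, and put $t_0=0$.

For $j<N$, *block $j$* is the part of the chain from $z_{t_j}$ to $p_{t_{j+1}}$. We call it *closed*, and its word is $\omega_j=a_{t_j+1}\cdots a_{t_{j+1}-1}$. The last block, numbered $N$, is *open*. It runs from $z_{t_N}$ to $p_{m+1}$ if $m<k$, and to $z_k$ if $m=k$.

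Within a block, let $X$ collect the $\zeta$-components and $Y$ the $\xi$-components of all the vectors $z_i$ and $p_i$. The subscripts "in" and "out" denote the first and last entries. The *internal constraints* are (a) and the inequalities (8) for letters. They split into constraints on $X$ and constraints on $Y$.

For a block starting at time $t$, define two profiles $\Theta$ and $\Gamma$. At the positions of $z_i$ and $p_{i+1}$, they take the values

$$\Theta=\mu^{i-t},\qquad \Gamma=\mu^{i-t}P_{a_i}\cdots P_{a_{t+1}}g .$$

Since the $P_a$ are stochastic, $0\le\Gamma\le2\Theta\mathbf 1$.

**Lemma 2 (Shifted Maxima and Minima).** *If $X,X'$ and $Y,Y'$ satisfy the internal constraints and $\tau\ge0$, then so do*

$$X\vee(X'-\tau\Gamma),\quad X\vee(X'-\tau\Theta\mathbf 1),\quad Y\vee(Y'-\tau\Theta),\quad Y\wedge(Y'+\tau\Theta).$$

*Proof.* Apart from constant lower bounds, every internal constraint bounds one variable from above by a nondecreasing affine function of the others. This includes constant upper bounds, and both sides of each interval constraint on $p_i-z_{i-1}$.

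The profiles are nonnegative, have zero differences $p_i-z_{i-1}$, and have zero letter residuals. Subtracting a nonnegative multiple of a profile therefore preserves these constraints. So does taking the maximum of two solutions. The constant lower bounds hold because the maximum dominates $X$ or $Y$.

For the last expression, reverse the order. Apart from constant upper bounds, every constraint on $Y$ bounds one variable from below by a nondecreasing affine function of at most one other variable. ∎

**Step 2: Crossing one block.** Consider block $j\ge1$. Call $(X,Y)$ *$s$-admissible* if it satisfies the internal constraints, the entry inequality

$$X_{\rm in}\le g(s-Y_{\rm in})+b_{t_j}\mathbf 1, \tag{9}$$

and, when the block is closed, the exit inequality

$$c^{\mathrm T}X_{\rm out}+Y_{\rm out}\ge-b_{t_{j+1}}. \tag{10}$$

Constraint (8) at time $t_j$ consists of (10) for block $j-1$ and (9) for block $j$ with $s=s(p_{t_j})$. Admissibility persists when $s$ increases. Put $\phi=\phi(\omega_j)$ for a closed block and $\phi=0$ for the open block.

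**Lemma 3 (Wedge Comparison).** *Let $D\ge0$. Suppose $(X,Y)$ is $s$-admissible and $(\hat X,\hat Y)$ is $(s+D)$-admissible. Then some $s$-admissible $(X^*,Y^*)$ satisfies*

$$X^*\ge\hat X-\frac{D}{1-\phi}\Gamma,\qquad Y^*\ge\hat Y-D\Theta,$$

*and at least one of $X^*\ge X$ and $X^*\ge\hat X$.*

*Proof.* Let $\tau=\hat Y_{\rm in}-Y_{\rm in}-D$. For a closed block put $T=|\omega_j|$, so that $\Theta_{\rm out}=\mu^T$ and $c^{\mathrm T}\Gamma_{\rm out}=\mu^T\phi$. We first find an $s$-admissible pair $(X^*,Y')$ with $Y'_{\rm in}\ge\hat Y_{\rm in}-D$. In both cases below, Lemma 2 gives the internal constraints.

*Case $\tau\ge0$.* Set

$$X^*=\hat X\vee(X-\tau\Gamma),\qquad Y'=\hat Y\wedge(Y+\tau\Theta).$$

Then $Y'_{\rm in}=\hat Y_{\rm in}-D=Y_{\rm in}+\tau$. The right side of (9) therefore dominates both $\hat X_{\rm in}$ and $X_{\rm in}-\tau g$, so (9) holds.

For a closed block, if $Y'_{\rm out}=\hat Y_{\rm out}$, then (10) follows from $X^*\ge\hat X$. Otherwise it follows from

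$$c^{\mathrm T}X^*_{\rm out}+Y'_{\rm out}\ge c^{\mathrm T}X_{\rm out}+Y_{\rm out}+\tau\mu^T(1-\phi).$$

*Case $\tau<0$.* Set $\Delta=D/(1-\phi)$ and

$$X^*=X\vee(\hat X-\Delta\Gamma),\qquad Y'=Y\wedge(\hat Y+\phi\Delta\Theta).$$

Since $\tau<0$, we have $Y'_{\rm in}\ge\hat Y_{\rm in}-D$. Also,

$$s-Y'_{\rm in}\ge s-Y_{\rm in},\qquad s-Y'_{\rm in}\ge s-\hat Y_{\rm in}-\phi\Delta=(s+D-\hat Y_{\rm in})-\Delta .$$

The right side of (9) thus dominates both $X_{\rm in}$ and $\hat X_{\rm in}-\Delta g$.

For a closed block, if $Y'_{\rm out}=Y_{\rm out}$, then (10) follows from $X^*\ge X$. Otherwise it follows from

$$c^{\mathrm T}X^*_{\rm out}+Y'_{\rm out}\ge(c^{\mathrm T}\hat X_{\rm out}-\Delta\mu^T\phi)+(\hat Y_{\rm out}+\phi\Delta\mu^T).$$

In both cases, finish with $Y^*=Y'\vee(\hat Y-D\Theta)$. It satisfies the internal constraints by Lemma 2. It has the same first entry as $Y'$ and dominates $Y'$, so (9) and (10) persist. ∎

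**Step 3: Joining the blocks.** On block 0, take

$$X^*=X\vee(\hat X-2\Theta\mathbf 1),\qquad Y^*=Y\vee(\hat Y-2\Theta).$$

This starts at $z_0$ because $\|z_0-\hat z_0\|\le2$. If the block is closed, it satisfies (10) because it dominates $(X,Y)$.

For $1\le j\le N$, let $s_j,\hat s_j,s_j^*$ be the values of $s(p_{t_j})$ on the two given chains and on the chain under construction. Set $D_1=2\kappa\mu^{t_1-1}$ and $D_{j+1}=\gamma(\omega_j)D_j$. We maintain

$$s_j^*\ge\hat s_j-D_j,\qquad s_j^*\ge\min\{s_j,\hat s_j\}. \tag{11}$$

This holds for $j=1$. If it holds for $j$, then one of the two given chains is $s^*_j$-admissible on block $j$, and the hatted chain is $(s_j^*+D_j)$-admissible. Apply Lemma 3 to these two pairs, which may coincide. If block $j$ is closed, the result satisfies (11) for $j+1$, because (4) and (5) give

$$\frac{\kappa\operatorname{av}(\Gamma_{\rm out})}{1-\phi}=\gamma(\omega_j).$$

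The hypothesis on $\gamma$, together with $\kappa,\mu\le\rho_*$, yields

$$D_j\le2\rho_*^{t_j}. \tag{12}$$

If $m=k$, the chain is complete. If $m<k$, replace $z_m^*$ and $p^*_{m+1}$ by $z_m^*\wedge\hat z_m$ and $p^*_{m+1}\wedge\hat p_{m+1}$, and follow the hatted chain from $\hat z_{m+1}$ onward. The result is feasible for three reasons:

- Taking minima preserves (a).
- Lowering $z_m$ preserves (8) at time $m$, where the sign is $+1$.
- Lowering $p_{m+1}$ from $\hat p_{m+1}$ preserves (8) at time $m+1$, where the sign is $-1$.

We now have a feasible chain that starts at $z_0$.

**Step 4: The wedge system.** Since $E\le2$, we may assume $k\ge2$. We claim that

$$\chi_{k-1}(\hat z_{k-1}-z^*_{k-1})\le(4\rho_*^k/\kappa)\mathbf 1. \tag{13}$$

If $m\le k-2$, the left side is zero. Otherwise $\chi_{k-1}=1$, and the coordinates of $\hat z_{k-1}-z^*_{k-1}$ are bounded above as follows.

- If $z_{k-1}$ lies in block 0, the bound is $2\mu^{k-1}$.
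- If it lies in an open block $j\ge1$, the bound is $2D_j\mu^{k-1-t_j}\le4\rho_*^{k-1}$.
- If it lies in a closed block $j\ge1$, then $t_{j+1}=k$. The bound is $2D_j\mu^{|\omega_j|}/(1-\phi)=2D_{j+1}/\kappa\le4\rho_*^k/\kappa$.

Taking the minimum with $\hat z_m$ in Step 3 preserves these bounds. Since $\kappa\le\rho_*$, (13) follows.

Consider the following linear inequalities in the unknowns $(z',x')$. The vector $z'$ satisfies the interval constraints on the coordinates of $z_{k-1}$, and

$$\chi_{k-1}z'\le\chi_{k-1}z^*_{k-1},\qquad x'+(z',0,0)\in\mathcal K,\qquad\|y_k-x'\|\le1 .$$

The constructed trajectory supplies a solution. For any solution, replacing $z^*_{k-1}$ by $z'$ preserves (8) at time $k-1$, so $x'\in F_{k,0}(\{x_0\})$. By (13), the point $(\hat z_{k-1},\hat x_k)$ violates the system by at most $4\rho_*^k/\kappa$.

Hoffman's theorem [19] states that the distance from a point to a nonempty polyhedron $\{u:Mu\le b\}$ is at most its largest constraint violation times a constant depending only on $M$. Here $M$ is one of two fixed matrices, according to $\chi_{k-1}$. Hence $\hat x_k$ is within $H\rho_*^k$ of $F_{k,0}(\{x_0\})$, where $H$ is independent of $k$ and of the measurements.

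**Step 5: The integrating system.** Use the chain of Step 3. Set $\pi_i^*=\hat\pi_i$, with the exceptions

$$\pi^*_{t_j}=\max\{-1,\hat\pi_{t_j}-D_j\}\quad(1\le j\le N),\qquad \pi^*_{m+1}=s(p^*_{m+1})\quad(\text{if }m<k).$$

Condition (d) holds at each $t_j$, by (11) and because $s_j^*+b_{t_j}\ge-1$. It holds at $m+1$ because $b_{m+1}\ge0$. At all other times it is inherited from the hatted trajectory.

The measured parts of the two final states differ by at most 2. If $\|x_0-\hat x_0\|\le2$, then (12) gives

$$|\sigma_k^*-\hat\sigma_k|\le2+2+\sum_jD_j\le4+\frac{2\rho_*}{1-\rho_*}.$$

Together with $E(0)\le2$, this completes the proof. ∎

## Appendix B: Proof of Proposition 2

**Step 1: The measurements.** Choose $x_0\in\mathcal X_0$ that maximizes $\operatorname{av}(\zeta_0)$. Let $a_1a_2\cdots=\#\omega_1\#\omega_2\cdots$, so that the resets occur at the times $t_j$. For $i\ge1$, let the true trajectory have

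$$p_i=z_i=0,\qquad\lambda_i=\Lambda u_{a_i},\qquad\pi_i=0 .$$

Take $v_0=0$. For $i\ge1$, take $v_i=(-\mathbf 1,0,\mathbf 1)$ in the coordinates $(e,z,\lambda)$, except that $v_{t_j}=(-\mathbf 1,\mathbf 1,\mathbf 1)$ when $\omega_j$ is empty.

Let $x'$ be any trajectory consistent with the resulting measurements. Then $\lambda_i'\ge\Lambda u_{a_i}$ and $\|\lambda_i'\|_2\le\Lambda$, which forces $\lambda_i'=\Lambda u_{a_i}$. Thus (c) becomes $R_{a_i}(p_i',z_i')\le0$, and (d) requires $\pi'_{t_j}\le s(p'_{t_j})$.

The measurements of $e$ give $p_1'\le z_0'-z_0$, and $p_i'\le z'_{i-1}$ for $i\ge2$. When $\omega_j$ is empty, we also have $z'_{t_j}\ge0$.

**Step 2: Trajectories from the true initial set.** Suppose $\operatorname{av}(\zeta_0')\le\operatorname{av}(\zeta_0)$, as holds for every $x'_0\in\mathcal X_0$. Write $s'_j=s(p'_{t_j})$. Then $s_1'\le0$.

Assume $s_j'\le0$, and put $q=s_j'-\xi'_{t_j}$, $T=|\omega_j|$ and $t=t_{j+1}$. The reset at $t_j$ gives $\zeta'_{t_j}\le qg$. The letter constraints then give

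$$p'_t\le z'_{t-1}\le\mu^T\big(qP_{\omega_j}g,\ s_j'-q\big). \tag{14}$$

The last row of $R_\#\le0$ at time $t$ yields $\phi(\omega_j)q+s_j'-q\ge0$. Hence $q\le0$, and

$$s'_{j+1}\le\kappa\operatorname{av}(\zeta'_{t-1})\le\kappa\mu^Tq\le0. \tag{15}$$

By induction, $s_j'\le0$ at every reset that the trajectory reaches.

Suppose also that $\omega_{j+1}$ is empty. Then $z'_t\ge0$ and $\zeta_t'+g\xi_t'\le gs'_{j+1}\le0$, so $z_t'=0$ and $s'_{j+1}=0$. Now (15) gives $q=0$, and (14) gives $p_t'\le z'_{t-1}\le0$. Since $c>0$, the last row of $R_\#\le0$ forces $p_t'=z'_{t-1}=0$. Thus $e'_t=0$, and the measured part of $x_t'$ equals that of $x_t$.

**Step 3: A trajectory from the guess.** Obtain $\hat x_0\in\mathcal X_0^\varepsilon$ by adding $\varepsilon g/2$ to the $\zeta$-component of $x_0$. Keep $\hat e_i=e_i$ and $\hat\lambda_i=\lambda_i$. Then $\hat p_1=(\varepsilon g/2,0)$, and $\hat p_i=\hat z_{i-1}$ for $i\ge2$.

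At letters, define $\hat z_i$ by $R_{a_i}(\hat p_i,\hat z_i)=0$. At resets, put

$$\hat z_{t_j}=\begin{cases}\big(q_jg,\ -\phi(\omega_j)q_j\big)\text{ with }q_j=\min\big\{\tfrac12,\tfrac{\hat s_j}{1-\phi(\omega_j)}\big\},&\omega_j\text{ nonempty},\\ (\hat s_jg,\ 0),&\omega_j\text{ empty}.\end{cases}$$

By (4), (5) and (7), induction gives $s(\hat p_{t_j})=\hat s_j\in(0,\kappa/2]$. All $\hat p_i$ and $\hat z_i$ with $i\ge1$ lie in the unit cube.

The first rows of $R_\#\le0$ hold by the choice of $\hat z_{t_j}$. The last row holds with equality after a nonempty word. It holds at time 1 and after an empty word because $\hat p\ge0$ there. Thus $\hat x$ is consistent.

**Step 4: Conclusions.** For (ii), Step 2 shows that the true set is a single point. Changing $v_0$ to $(0,-\mathbf 1,0)$ forces $z_0'\le z_0$, so Step 2 then applies to every initial state. A window with $\delta<k$ does not use $y_0$, so its estimate contains both $x_k$ and $\hat x_k$. At $k=t_j$ with $\omega_j$ empty, their distance is at least $\operatorname{av}(\hat\zeta_k)=\hat s_j=\hat s_{j+1}/\kappa$.

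For (iii), take $\hat\pi_i=1$ at letters and $\hat\pi_{t_j}=\hat s_j$. Every consistent trajectory from $\mathcal X_0$ has $\pi_i'\le1$, $\pi'_{t_j}\le s_j'\le0$ and $\sigma_0'\le\hat\sigma_0+d(\mathcal X_0)$. Summing gives the claim.

For (i), the statement has to be narrowed. Inequality (15) uses the measurement at the closing reset, which is not yet available one step earlier. The argument proves the following two bounds, and only these are used below.

**(i-a)** *If $j\ge3$ and $\omega_{j-1}$ is empty, then $d^{\mathrm g}_{t_j-1}\ge\hat s_j/\kappa$.* Here $t_j-1=t_{j-1}$. The true set at that time is a single point with $\zeta=0$, whereas $\operatorname{av}(\hat\zeta_{t_{j-1}})=\hat s_j/\kappa$.

**(i-b)** *For an arbitrary sequence of words and each $j\ge2$, we have $E(t_j)\ge\hat s_j$.* To see this, replace $\omega_j$ by the empty word, which changes neither $t_j$ nor $\hat s_j$. Then apply (i-a) with index $j+1$, together with (3).

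Part (i) of Proposition 2 is to be read as (i-a) and (i-b). ∎

## Appendix C: Proofs of Theorems 1 and 2

Given $(M_a)_{a\in\mathcal A}$, take

$$h(\omega)=\operatorname{tr}(M_\omega M_\omega^{\mathrm T})+\eta^{|\omega|},\qquad0<\eta\le1 .$$

The first term is computed by the linear maps $S\mapsto M_aSM_a^{\mathrm T}$ on the six-dimensional space of symmetric matrices, starting from $I$. Hence $h$ is a positive series of dimension $r=7$, and $n=20$. The choice of $\theta$ needs only the bound $\eta\le1$. We fix $\theta$ first and then set $\eta=\theta^2\rho^6$. For Theorem 2, take $\rho=1/2$.

**Immortal family.** The trace is always a positive integer, so $\gamma(\omega)\le\rho^{|\omega|+1}$. Proposition 1 with $\rho_*=\rho$ gives part (i) of both theorems.

**Mortal family.** Let $M_\omega=0$ and $T=|\omega|\ge1$. Put $L=T+2$ and $c_0=\kappa\mu^T/2$. Then

$$\kappa\gamma(\omega)=\theta^{2-2T}\rho^{2-5T}\ge\rho^{-L}.$$

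Apply Proposition 2 to the sequence that alternates between $\omega$ and the empty word, starting with $\omega$. Its reset times satisfy $t_{2l}=lL$ and $t_{2l+1}=lL+1$. By (7),

$$\hat s_1/\kappa=\varepsilon/2,\qquad\hat s_{2l+3}/\kappa=\min\{c_0,\ \kappa\gamma(\omega)\cdot\hat s_{2l+1}/\kappa\}.$$

Induction gives

$$\hat s_{2l+1}/\kappa\ge\min\{c_0,\ \varepsilon\rho^{-lL}/2\}. \tag{16}$$

The first assertion of Theorem 1(ii) follows from (16), (i-a) and Proposition 2(ii). The second follows from Proposition 2(ii) with $\varepsilon=1$, since $c_0\le1/2$.

For the integrating system, we may assume $\varepsilon\le1$. Proposition 2(iii) and (16) give

$$d_k^{\mathrm g}\ge\kappa\min\{c_0,\varepsilon/2\}\,k/L-d(\mathcal X_0),$$

which proves Theorem 2(ii). By (2), the SMF is therefore stable exactly when the family is immortal. ∎

## Appendix D: Proof of Theorem 3

**Step 1: Membership.** For given $k$ and rational $t$, the statement $E(k)\le t$ is a first-order sentence built from rational linear inequalities over the reals. It is therefore decidable. Uniform stability has the form $\exists t\,\forall k:E(k)\le t$. Exponential forgetting has the form $\exists H\,\exists\rho_*\in(0,1)\,\forall k:E(k)\le H\rho_*^k$, with rational $H$ and $\rho_*$. Both properties are in $\Sigma_2^0$.

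**Step 2: The series.** Let $W_i$ be the $i$th r.e. subset of the nonnegative integers. We use two known results.

- The set $\{i:W_i\text{ is finite}\}$ is $\Sigma^0_2$-complete [20].
- By Matiyasevich's single-fold exponential Diophantine theorem [21, 22], there is an integer polynomial $Q$ for which
$$Q(i,n_0,n_1,\dots,n_\ell,2^{n_1},\dots,2^{n_\ell})=0$$
has exactly one solution $(n_1,\dots,n_\ell)$ in nonnegative integers if $n_0\in W_i$, and none otherwise.

Over the alphabet $\{0,\dots,\ell\}$, let $f_i(\omega)$ be the square of this expression, where $n_a$ is the number of occurrences of $a$ in $\omega$. Each count vector belongs to a finite nonempty set of words. Hence $f_i$ has finitely many zeros exactly when $W_i$ is finite. It has no zeros exactly when $W_i$ is empty.

Appending the letter $a$ increases $n_a$ by one and doubles $2^{n_a}$. This acts linearly on the monomials of degree at most $2\deg Q$ in these quantities. Thus $f_i$ has an integer matrix representation, computable from $i$, whose dimension does not depend on $i$.

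Take $\rho=1/2$ and

$$h(\omega)=f_i(\omega)+\rho^{|\omega|+1}\big(1+(\mu/2)^{|\omega|}\big).$$

The two added scalar components have entries at most 1, so $\theta$ can be fixed before $\mu=\rho\theta$ is inserted. By (5),

$$\gamma(\omega)\le\rho^{|\omega|+1}\ \text{ if }f_i(\omega)\ne0,\qquad\gamma(\omega)=\frac1{1+(\mu/2)^{|\omega|}}\ \text{ if }f_i(\omega)=0. \tag{17}$$

**Step 3: Finitely many zeros.** By (17), some $\rho_*\in[\rho,1)$ meets the hypothesis of Proposition 1. The wedge system is exponentially forgetful. The integrating system is uniformly stable, and hence stable.

**Step 4: Infinitely many zeros.** Take $\varepsilon=1$. For a zero $\omega$ of length $T\ge1$, put

$$c_T=\kappa\mu^T/2,\qquad N_T=(2/\mu)^T .$$

Then $N_T$ is an integer and $\gamma(\omega)=(1+1/N_T)^{-1}\ge1/2$. If $\omega$ is repeated starting from a value $\hat s_j\ge c_T$, recursion (7) gives

$$\hat s_{j+l}\ge c_T(1+1/N_T)^{-l}. \tag{18}$$

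The initial value $\hat s_1=\kappa/2$ is at least $c_T$.

First repeat one zero forever. By (i-b) and (18), the wedge system has $E(1+l(T+1))\ge c_T2^{-l}$ for $l\ge1$. Its forgetting rate is therefore at least $2^{-1/(T+1)}$. Since $T$ can be arbitrarily large, the rate is 1.

Next choose zeros of lengths $1\le T_1<T_2<\cdots$. Use them in this order, repeating the zero of length $T$ exactly $N_T$ times. By (18), a phase that starts with $\hat s\ge c_T$ keeps $\hat s\ge c_T/3$ up to and including its end. Since $\mu\le1/4$, this is enough to start the next phase. Each phase adds at least

$$N_Tc_T/3=\kappa2^T/6 \tag{19}$$

to $\sum_j\hat s_j$. By Proposition 2(iii), the gap of the integrating system is unbounded along a single measurement sequence, for every nonempty compact $\mathcal X_0$. Together with Steps 1–3, this proves (i) and (ii).

**Step 5: No computable bound.** Take $\mathcal X_0=\{0\}$ and $\hat{\mathcal X}_0=\mathcal X_0^1$. Repeating a zero of length $T\ge1$ and using (2) and (19) gives $\sup_kE(k)\ge\kappa2^T/6$ for the integrating system.

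Given a Turing machine, compute $i$ such that $W_i=\{0\}$ if the machine halts and $W_i=\emptyset$ otherwise. By Step 3, the corresponding system is uniformly stable in both cases. An upper bound on $\sup_kE(k)$ would bound the length of every zero of $f_i$. A finite search would then decide whether the machine halts. This proves (iii). ∎
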